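# COMPETING WITH THE BEST SPARSE MULTIRESOLUTION DENSITY IN POLYNOMIAL TIME AND IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A multivariate multiresolution (MMR) density is a mixture of lattice translates of the tensor-product cubic box spline at one dyadic level. We give a randomized algorithm that receives an integer $h$ and $n$ independent observations from an arbitrary density on $\mathbb R^q$. Its squared Hellinger risk is at most an absolute constant times the error of the best MMR density with $h$ nonzero coefficients, plus a remainder of order $\min\{\sqrt{h/n},\,h^A/n\}$ up to powers of $\log(nq)$. The number of real arithmetic operations is $nq$ times a polynomial in $h$ and $\log(nq)$. The level and the positions of the components are unknown, and no separation or minimum weight is assumed. The estimate is a spline mixture, generally with more than $h$ terms. If the true density is such an MMR density, its level is known and the sample is large enough, a final refit reproduces with high probability the maximum likelihood estimate that knows which coefficients are nonzero. The exponents, including $A$, are absolute but very large.

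**Keywords:** Multiresolution analysis, density estimation, cubic box spline, oracle inequality, high dimension, frequency counts.

## 1. INTRODUCTION

García-Fernández and Palacios-González (2022) approximate a multivariate density by a mixture of translates of the cubic box spline. They estimate the coefficients by a frequency data count (FDC), proposed as a fast substitute for maximum likelihood, and they have in mind problems with about a hundred variables and a thousand nonzero coefficients. In high dimension, however, the FDC estimate needs exponentially many observations, even when the true density is a single spline (Proposition 2.2). A direct search is also out of reach, since $4^q$ translates are positive at a typical point of $\mathbb R^q$. We ask whether a fast procedure can nevertheless compete with the best sparse MMR density, whatever the density that generated the sample.

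For univariate classes there are estimators that are nearly optimal in both sample size and time (Acharya et al., 2017; Compton and Li, 2026). Oracle inequalities for mixtures from a dictionary are given by Bunea et al. (2010), Dalalyan and Sebbar (2018) and Baraud and Birgé (2018), but their procedures operate on the whole dictionary. For general mixtures of product distributions, the degree of the running time in Chen and Moitra (2019) grows with the number of components. The polynomial-time results of He and Cheng (2026) and Do and Dao (2026) concern Gaussian location mixtures.

The closest work is on population recovery, where a distribution on strings is observed through coordinatewise noise (Dvir et al., 2012). For erasures, Batman et al. (2013) list the probable strings in polynomial time, and Moitra and Saks (2013) estimate their probabilities. For bit flips, De, Saks and Tang (2016) recover a distribution on $h$ strings to accuracy $\varepsilon$ at a cost polynomial in $h/\varepsilon$, with degree depending on the noise. These results assume that the data follow the model. We know of no earlier polynomial-time estimator that competes with sparse MMR densities in growing dimension when the true density is arbitrary.

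We prove three results.

(i) Frequency counts reduce the infinite dictionary to a list of size polynomial in $h\log(nq)$. Apart from a multiple of the approximation error, the mass lost is of order $h/n$ up to logarithms.

(ii) A mixture fitted on this list satisfies a Hellinger oracle inequality with an absolute constant. The remainder is small once $n$ exceeds a large multiple of $h\log^3(nq)$, and for fixed $h$ it decreases as $1/n$ up to logarithms.

(iii) When the model is correct and the level is known, the coefficients are recovered at rate $n^{-1/2}$, up to a polynomial in $h\log(nq)$.

We use several known devices. Extending and pruning partial candidates is standard in population recovery, and greedy covering was used for learning by Haussler (1988). The two fitting rules come from Baraud and Birgé (2018) and Orseau et al. (2017). The main new ingredients are Lemma 5.2 and an alternation of listing and covering, which reaches components of weight close to $1/n$ while the list stays short.

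Section 2 fixes the notation. Section 3 states the result on the list and Section 4 the results on estimation. Section 5 describes the algorithm and Section 6 concludes. The longer proofs are in the appendix.

## 2. SPARSE MULTIRESOLUTION DENSITIES

The cubic box spline is the density

$$\theta(x)=\begin{cases}2/3-x^2+|x|^3/2,&|x|\le1,\\ (2-|x|)^3/6,&1\le|x|\le2,\\0,&|x|\ge2.\end{cases}$$

A variable $Z$ with this density is symmetric and satisfies

$$P(Z>1)=\tfrac1{24},\qquad P(\tfrac12<Z<1)=\tfrac{61}{384},\qquad P(|Z|<\tfrac12)=\tfrac{115}{192}.\tag{1}$$

### 2.1. DEFINITION

An *atom* of level $j\in\mathbb Z$ is a density

$$\Lambda_{j,u}(x)=2^{qj}\prod_{i=1}^q\theta(2^jx_i-u_i),\qquad u\in\mathbb Z^q.$$

The class $\mathcal M_h$ consists of the mixtures of at most $h$ atoms of a common, arbitrary level.

The observations $X_1,\dots,X_n$ are independent, with an arbitrary density $f$ on $\mathbb R^q$ and law $F$. We assume $n\ge2$ and $1\le h\le n$, and write

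$$\lambda=\log(3nq),\qquad \eta=\tfrac1{500},\qquad d^2(f,g)=\int(\sqrt f-\sqrt g)^2.$$

Recall that $d^2\le2$ and $d^2(f,g)\le\|f-g\|_1\le2d(f,g)$. Also, pointwise,

$$f\le2g+2(\sqrt f-\sqrt g)^2.\tag{2}$$

The letters $A$ and $C$ denote absolute constants whose values may change. An *operation* is an arithmetic operation or comparison of real numbers, an evaluation of the integer part, logarithm or exponential, or the drawing of a uniform random number. Since $Z$ is a sum of four independent uniform variables, it is simulated at constant cost.

### 2.2. PROPOSITION

Let $\hat f_{n,j}=n^{-1}\sum_{\ell=1}^n\Lambda_{j,k_\ell}$ be the FDC estimate, where $k_\ell$ is the lattice point nearest to $2^jX_\ell$. There is an absolute $\rho<1$ such that, for $f=\Lambda_{0,0}$,

$$E\inf_{j\in\mathbb Z}d^2(f,\hat f_{n,j})\ge2-C\sqrt n\,\rho^q.$$

*Proof.* Let $k$ be the integer nearest to $2^jZ$, and put $\rho_j=E\int\sqrt{\theta(x)\,2^j\theta(2^jx-k)}\,dx$. Subadditivity of the square root and independence of the coordinates give $E\int(f\hat f_{n,j})^{1/2}\le\sqrt n\,\rho_j^q$.

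The two univariate densities differ with positive probability, so $\rho_j<1$. Cauchy–Schwarz on the support of the narrower one gives $\rho_j\le2^{1-|j|/2}$. Hence $\rho=\sup_j\rho_j<1$ and $\sum_j\rho_j^q\le C\rho^q$. ∎

## 3. APPROXIMATION FROM A SHORT LIST OF ATOMS

### 3.1. DEFINITION

An atom with law $P$ is *$t$-visible* if $F(S)\ge t\,(P(S)-\eta)$ for every Borel set $S$.

A $t$-visible atom is also visible at every smaller threshold. The condition only bounds $F$ from below, which makes it suitable for densities outside the model.

### 3.2. LEMMA

Let $g$ be a mixture of at most $h$ atoms of any levels. The coefficients of its atoms that are not $t$-visible add up to at most $2000\,d^2(f,g)+4ht$.

*Proof.* Write $c_u$ and $P_u$ for the coefficients and the laws of the atoms. On $W=\{f<g/4\}$ we have $(\sqrt g-\sqrt f)^2\ge g/4$, so $\sum_uc_uP_u(W)\le4d^2(f,g)$. Thus the atoms with $P_u(W)>\eta$ have total weight at most $2000\,d^2(f,g)$. Those with $c_u<4t$ have total weight at most $4ht$. For any other atom,

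$$F(S)\ge\tfrac14\int_{S\setminus W}g\ge tP_u(S\setminus W)\ge t(P_u(S)-\eta).\qquad∎$$

### 3.3. THEOREM

Given $h$, the algorithm of Section 5.3 uses at most $n/2$ observations and $nq(2h\lambda)^A$ operations, and returns a nonempty list of at most $(2h\lambda)^A$ atoms. For every density $f$ and every fixed $g\in\mathcal M_h$, with probability at least $1-1/n$, the coefficients of the atoms of $g$ missing from the list add up to at most

$$C\Big(d^2(f,g)+\frac{h\lambda^3}{n}\Big).$$

*Proof.* See B.2 in Appendix B.

## 4. ESTIMATION OF A MULTIVARIATE DENSITY

### 4.1. THEOREM

There is a randomized estimator $\hat f$, computed from $h$ and the sample in at most $nq(2h\lambda)^A$ operations, such that for every $q$ and every density $f$ on $\mathbb R^q$,

$$E\,d^2(f,\hat f)\le C\left[\inf_{g\in\mathcal M_h}d^2(f,g)+\min\left\{\sqrt{\frac{h\lambda^3}{n}},\ \frac{(2h\lambda)^A}{n}\right\}\right].\tag{3}$$

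The estimate is a mixture of at most $(2h\lambda)^A$ atoms, possibly of different levels.

*Proof.* See C.4 in Appendix C.

The class $\mathcal M_h$ contains the multinomial model formed by $h$ atoms with disjoint supports, whose minimax risk is of order $\min\{1,(h-1)/n\}$. Therefore, for $h\ge2$ and up to powers of $\lambda$, neither the sample size at which the remainder becomes small nor its rate in $n$ can be improved. The theorem also covers contamination. If $f=(1-\varepsilon)g+\varepsilon f_0$, with $g\in\mathcal M_h$ and $f_0$ any density, the infimum in (3) is at most $2\varepsilon$.

### 4.2. COROLLARY

For $n\ge4$ there is an estimator that does not depend on $h$, takes at most $q(2n\lambda)^C$ operations, and satisfies (3) for all $h$ simultaneously.

### 4.3. COROLLARY

Given $h$, there is an estimator taking at most $q(2n\lambda)^C$ operations such that, for every density $f$ and every mixture $g$ of at most $h$ atoms whose levels may differ,

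$$E\,d^2(f,\hat f)\le C\big[d^2(f,g)+\sqrt{h\lambda^3/n}\,\big].$$

*Proof of both corollaries.* See C.5 in Appendix C.

### 4.4. THEOREM

Suppose that $f=\sum_uc_u\Lambda_{j,u}\in\mathcal M_h$ and that $h$ and $j$ are given. In $nq(2h\lambda)^A$ operations one can compute coefficients $\hat c_u$ with

$$E\sum_{u\in\mathbb Z^q}|\hat c_u-c_u|\le\frac{(2h\lambda)^A}{\sqrt n}.$$

If every nonzero $c_u$ exceeds $2\tau>0$, then $\{u:\hat c_u>\tau\}=\{u:c_u>0\}$ with probability at least $1-(2h\lambda)^A/(\tau\sqrt n)$. On this event, maximizing the likelihood over the retained atoms gives exactly the maximum likelihood estimate with known support.

*Proof.* See D.2 in Appendix D.

## 5. A FREQUENCY COUNT ALGORITHM TO BUILD THE LIST

The algorithm joins the coordinates in groups of growing size and keeps a list of candidate centres for each group. When a list is long, many candidates put a fixed share of their mass in regions that overlap little. The data cannot fill all these regions, and a candidate whose region is almost empty can be deleted.

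Used alone, this idea needs lists of size polynomial in $1/t$ to retain the $t$-visible atoms. We therefore cover most of the data with a few boxes and count only outside them. The cover is enlarged as $t$ decreases, so that the uncovered mass stays of order $ht$ until it reaches the approximation error.

### 5.1. DEFINITION

Multiplying the data by $2^j$ reduces level $j$ to level $0$. For $I\subset\{1,\dots,q\}$ and $u\in\mathbb Z^I$, let $p_u(x)=\prod_{i\in I}\theta(x_i-u_i)$. Let $P_u$ be its law and $Q_u=\{p_u>0\}$ its open box. For finite $V\subset\mathbb Z^I$, put $\Omega(V)=\bigcup_{v\in V}Q_v$.

Given $V$ and a list $L\subset\mathbb Z^I$ with $D$ elements, define for $u\in L$

$$T_u=\Big\{x\in\mathbb R^I:\ p_u(x)>D^{-47/48}\sum_{v\in L}p_v(x)\Big\},\qquad E_u=T_u\setminus\Omega(V).\tag{4}$$

No point belongs to more than $D^{47/48}$ of the sets $T_u$.

### 5.2. LEMMA

There is an absolute $\sigma\in(0,1)$ with the following property. If $m\ge\max(1,|V|)$ and $D^{1/48}\ge200\,m\,(m/\eta)^{1/\sigma}$, then at least $D/200$ elements $u\in L$ satisfy $P_u(E_u)\ge4\eta$.

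*Proof.* See A.3 in Appendix A.

### 5.3. STEPS OF THE ALGORITHM

Put

$$B=10^5,\quad m=3h\lceil\log_2(2n)\rceil,\quad N=\big\lceil\big(1600\,B\,m\,(m/\eta)^{1/\sigma}\big)^{48}\big\rceil,\quad R=\lceil400\log N\rceil.$$

Then $N\le(2h\lambda)^A$ and $R\le C\lambda$. Let $C_0$ be a sufficiently large absolute constant. A *$t$-block* is a group of $\lceil C_0\lambda/t\rceil$ observations that have not been used before. All frequencies are relative frequencies.

**SUBROUTINE LIST$(V,t)$**, for $V\subset\mathbb Z^q$ with $|V|\le m$ and $0<t\le1$.

*Step 1.* Take a $t$-block. Each coordinate $i$ forms a group. Its list consists of the integers $a$ for which $\{|x_i-a|<1/2\}$ has frequency at least $t/4$.

*Step 2.* Cut any list with more than $N$ elements to $N$ elements, arbitrarily. If only one group remains, return its list.

*Step 3.* Join the groups in pairs, leaving one unchanged if their number is odd. The list of a joined group is the Cartesian product of the two lists.

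*Step 4.* Perform $R$ rounds. Each round takes one new $t$-block, shared by all groups. For each group $I$ whose list $L$ has more than $N$ elements:

a) Form the sets (4), using the restrictions to $I$ of the elements of $V$.

b) For each $u\in L$, simulate $\lceil C_0\lambda\rceil$ points from $p_u$.

c) Delete $u$ if $E_u$ has frequency at least $3\eta$ among these points and $\{x_I\in E_u\}$ has frequency below $\eta t/2$ in the block.

*Step 5.* Return to Step 2.

**MAIN ALGORITHM**

*Step 1.* Take a $(1/h)$-block. Let $J$ consist of $0$ and the integers $\lceil-\log_2|x_1-x_1'|\rceil$, where $x,x'$ are points of the block with different first coordinates. If the block would need more than $n/2$ observations, put $J=\{0\}$ and go to Step 3.

*Step 2.* For each $j\in J$, multiply the remaining observations by $2^j$ and put $V=\emptyset$. The same observations serve for every $j$. For stages $s=0,1,2,\dots$:

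a) Put $t=2^{-s}/h$ and $L_{j,s}=\mathrm{LIST}(V,t)$.

b) Take a new $t$-block. If $L_{j,s}$ is nonempty, repeat $3h$ times: add to $V$ an element of $L_{j,s}$ whose box contains the most points of the block outside $\Omega(V)$.

Stop before the first stage that would bring the number of observations used above $n/2$.

*Step 3.* Return the atoms $\Lambda_{j,u}$ with $j\in J$ and $u\in\{0\}\cup\bigcup_sL_{j,s}$.

Stage $s$ uses at least $2^s$ observations. Hence there are at most $\log_2n$ stages, and $|V|\le m$ throughout.

## 6. CONCLUSIONS

Frequency counts, taken on the sets (4), suffice to find the atoms needed to compete with the best sparse MMR density in any dimension. No assumption on the sampled density is needed. The dimension enters the risk bound through its logarithm, and for fixed $h$ the cost is linear in the size of the data up to logarithms. The proofs rely on the compact support of the spline, which lets one observation exclude candidate centres with certainty.

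Two limitations remain. The exponents are far too large for practical use, so the result is theoretical and no numerical study is offered. Also, although the list loses only $h\lambda^3/n$, the subsequent fit has the larger remainder in (3). We do not know whether a remainder of order $h/n$, up to logarithms, can be attained in polynomial time.

# APPENDIX

## A. DIMENSION-FREE PROPERTIES OF THE CUBIC BOX SPLINE

### A.1. LEMMA

Let $U$ take finitely many values in $\mathbb Z^I$, and let $X$ have conditional density $p_U$. The Shannon entropies satisfy $H(U\mid X)\le\frac{23}{24}H(U)$.

*Proof.* We use induction on the number of values of $U$, the case of one value being trivial. Otherwise choose a coordinate $i$ and an integer $a$ such that $Y=1\{U_i>a\}$ is not constant.

By (1), the event $\{X_i>a+2\}$ has probability at least $1/24$ given $Y=1$, and probability zero given $Y=0$. The same holds for $\{X_i<a-1\}$ with the two values of $Y$ exchanged. Ignoring occurrences of these events at random, with suitable probabilities, we obtain a randomized function $Y'$ of $X$ with the following law. Given either value of $Y$, it equals $Y$ with probability exactly $1/24$ and is a blank otherwise. Hence $H(Y\mid X)\le H(Y\mid Y')=\frac{23}{24}H(Y)$.

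The induction hypothesis applies conditionally on $Y$. Therefore

$$H(U\mid X)=H(Y\mid X)+H(U\mid X,Y)\le\tfrac{23}{24}\big(H(Y)+H(U\mid Y)\big)=\tfrac{23}{24}H(U).\qquad∎$$

### A.2. LEMMA

There is an absolute $\sigma\in(0,1)$ such that $P_u(S\cap Q_v)\le P_v(S)^\sigma$ for all $u,v\in\mathbb Z^I$ and all Borel sets $S$.

*Proof.* For $b\in\mathbb Z$ and $0<s\le1/4$, put

$$M_s(b)=\int_{-2}^2\theta(x-b)^{1+s}\,\theta(x)^{-s}\,dx.$$

Then $M_s(0)=1$, and $M_s(b)=0$ for $|b|\ge4$. The integrand is at most $\theta^{-1/4}$, which is integrable on $(-2,2)$ because $\theta$ vanishes to order three at the endpoints. For $1\le|b|\le3$, dominated convergence and (1) give $\lim_{s\to0}M_s(b)\le23/24$. We may thus fix $s>0$ with $M_s(b)\le1$ for every $b$.

Hölder's inequality under $P_v$ now gives

$$P_u(S\cap Q_v)\le\Big(\prod_{i\in I}M_s(u_i-v_i)\Big)^{1/(1+s)}P_v(S)^{s/(1+s)}.$$

Take $\sigma=s/(1+s)$. ∎

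### A.3. PROOF OF LEMMA 5.2

Let $U$ be uniform on $L$ and let $X$ have conditional density $p_U$. The variable $-\log\big(p_U(X)/\sum_{v\in L}p_v(X)\big)$ is nonnegative, with mean $H(U\mid X)\le\frac{23}{24}\log D$. It is at least $\frac{47}{48}\log D$ when $X\notin T_U$. By Markov's inequality,

$$\frac1D\sum_{u\in L}P_u(T_u)\ge\frac1{47}>\frac2{100}.$$

So at least $D/100$ elements satisfy $P_u(T_u)\ge1/100$.

For each $v\in V$ we have $\sum_uP_v(T_u)\le D^{47/48}$. The number of $u$ with $P_v(T_u)>(\eta/m)^{1/\sigma}$ for some $v\in V$ is therefore at most

$$m\,(m/\eta)^{1/\sigma}D^{47/48}\le D/200.$$

For every other $u$, Lemma A.2 gives $P_u(T_u\cap\Omega(V))\le\eta$. This leaves at least $D/200$ elements with $P_u(E_u)\ge1/100-\eta=4\eta$. ∎

## B. ANALYSIS OF THE ALGORITHM

Let $\hat p$ be the frequency of an event of probability $p$ in $b$ independent trials. We use the Chernoff bounds

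$$P(\hat p\le a/2)\le e^{-ba/8}\ \text{ if } p\ge a,\qquad P(\hat p>2a)\le e^{-ba/3}\ \text{ if }p\le a,\tag{B.1}$$

and Hoeffding's bound $P(|\hat p-p|>\eta)\le2e^{-2b\eta^2}$.

### B.1. LEMMA

The subroutine $\mathrm{LIST}(V,t)$ uses at most $C\lambda^3/t$ observations and $(q/t)(2h\lambda)^A$ operations, and returns at most $N$ elements. If

$$F(\Omega(V)^c)\le Bht,\tag{B.2}$$

then any fixed $u\in\mathbb Z^q$ whose atom is $t$-visible is returned with probability at least $1-e^{-5\lambda}$.

*Proof.* There are $R\lceil\log_2q\rceil\le C\lambda^2$ rounds, each with one block, and there is one initial block. Lists in Step 4 have at most $N^2$ elements. A round evaluates these atoms and at most $m$ boxes at $C(\lambda/t+N^2\lambda)$ points per group, and the group sizes add up to $q$. This gives the stated costs.

Assume (B.2), and consider the following failures.

1. In some block, $\Omega(V)^c$ has frequency above $2Bht$.
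2. Some simulated frequency differs from its expectation by more than $\eta$.
3. In Step 1, some set $\{|x_i-u_i|<1/2\}$ has frequency below $t/4$.
4. In some round, the restriction $u_I$ is tested, $P_{u_I}(E_{u_I})\ge2\eta$, and $\{x_I\in E_{u_I}\}$ has frequency below $\eta t/2$.

By visibility and (1), the sets in 3 have $F$-probability at least $t/2$, and those in 4 at least $\eta t$. The sets used in a round are determined before its block and its simulations are drawn, so the Chernoff and Hoeffding bounds apply conditionally on the past. Each individual failure has probability at most $2e^{-2\eta^2C_0\lambda}$. There are at most $e^{C\lambda}$ of them, with $C$ independent of $C_0$. For large $C_0$ their total probability is at most $e^{-5\lambda}$. Suppose that none occurs.

Then Step 1 lists every $u_i$. Step 4 never deletes $u_I$, because a simulated frequency of at least $3\eta$ implies $P_{u_I}(E_{u_I})\ge2\eta$. It remains to show that Step 2 never cuts a list.

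In Step 1, at most $5m$ integers lie within distance $2$ of some $v_i$ with $v\in V$. For the other integers $a$, the sets $\{|x_i-a|<1/2\}$ are disjoint subsets of $\Omega(V)^c$, so at most $8Bh$ of them are listed. Finally, $5m+8Bh\le N$.

Now consider a round that starts with $D>N$ candidates. By Lemma 5.2, at least $D/200$ of them have simulated frequency at least $3\eta$. If $x_I\in E_w$ for a candidate $w$, then $x\notin\Omega(V)$. The block frequencies of the sets $E_w$ therefore add up to at most $2Bht\,D^{47/48}$. The number of candidates whose block frequency reaches $\eta t/2$ is thus at most

$$4Bh\,D^{47/48}/\eta\le D/400.$$

So the round deletes at least $D/400$ candidates. Since $N^2(1-1/400)^R\le N$, each list has at most $N$ elements after $R$ rounds. ∎

### B.2. PROOF OF THEOREM 3.3

There are at most $(Ch\lambda)^2$ levels in $J$ and at most $\log_2n$ stages, and every executed stage has $1/t\le n$. The costs and the size of the list follow from Lemma B.1.

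Write $\delta=d^2(f,g)$. Stage $s$ uses at most $Ch\lambda^32^s$ observations. If stage $0$ cannot be executed, then $h\lambda^3/n\ge1/C$ and the assertion is trivial. It is also trivial if $\delta>1/8000$. We exclude both cases. The last executed stage $s^*$ then satisfies

$$2^{-s^*}\le Ch\lambda^3/n.\tag{B.3}$$

*The level is found.* By Lemma 3.2, $g$ has a $1/(8h)$-visible atom $\Lambda_{j,u}$. By (1), each of the events

$$2^jx_1-u_1\in(\tfrac12,1),\qquad 2^jx_1-u_1\in(-1,-\tfrac12)$$

has $F$-probability at least $1/(56h)$. Both occur in the first block, except with probability at most $e^{-5\lambda}$. The first coordinates of two such points differ by a number in $(2^{-j},2^{1-j})$, so $j\in J$. We now consider the run at this level and rescale so that $j=0$.

*The cover keeps pace with the threshold.* Let $s_1$ be the largest $s\le s^*$ with $2^{-s}\ge\delta$. We show by induction that, outside the failure events specified below,

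$$F(\Omega(V)^c)\le B2^{-s}\quad\text{at the start of each stage }s\le s_1.\tag{B.4}$$

This is clear for $s=0$. Suppose it holds at stage $s\le s_1$. It is condition (B.2) for $t=2^{-s}/h$. Hence $L_{j,s}$ contains all the $t$-visible atoms of $g$, except with probability at most $he^{-5\lambda}$.

Let $\Omega^*$ be the union of the boxes of these atoms. By Lemma 3.2, the mass of $g$ outside $\Omega^*$ is at most $2004\cdot2^{-s}$. By (2), the mass of $f$ outside $\Omega^*$ is at most $4010\cdot2^{-s}$.

Let $\hat F$ denote frequencies in the block of Step 2b, and let $V'$ be the set obtained after the $3h$ additions. Whenever the excess $\hat F(\Omega(V)^c)-\hat F((\Omega^*)^c)$ is positive, one of the at most $h$ boxes forming $\Omega^*$ covers new points of frequency at least $1/h$ times that excess. Each greedy addition therefore multiplies a positive excess by at most $1-1/h$. It follows that

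$$\hat F(\Omega(V')^c)\le\hat F((\Omega^*)^c)+e^{-3}\hat F(\Omega(V)^c).$$

By (B.1), except with probability at most $2e^{-C_0\lambda}$, the right side is at most

$$(8020+2e^{-3}B)\,2^{-s}<B2^{-s}/4.$$

Given the past, there are at most $(N+1)^{3h}\le e^{Ch\lambda}$ possible sets $V'$. Any one of them with $F(\Omega(V')^c)>B2^{-s-1}$ has $\hat F(\Omega(V')^c)\le B2^{-s}/4$ with probability at most $e^{-C_0h\lambda}$. For large $C_0$, we conclude that $F(\Omega(V')^c)\le B2^{-s-1}$, except with an additional probability of at most $e^{-5\lambda}$. This completes the induction.

*Conclusion.* The total probability of failure is at most $(1+(h+1)\log_2n)e^{-5\lambda}\le1/n$. Otherwise the output contains all the $(2^{-s_1}/h)$-visible atoms of $g$. By Lemma 3.2, the missing weight is at most $2000\,\delta+4\cdot2^{-s_1}$. Either $s_1=s^*$ and (B.3) applies, or $2^{-s_1}<2\delta$. ∎

## C. FITTING THE COEFFICIENTS

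For densities $g$ and $g'$, put

$$\psi_{g,g'}=\frac{g-g'}{g+g'},\qquad\Delta(g,g')=\int_{\{g+g'>0\}}\frac{(g-g')^2}{g+g'}\ \ge\ d^2(g,g'),$$

with $\psi_{g,g'}=-1$ where both densities vanish. Lemmas C.1 and C.2 follow the ideas of Baraud and Birgé (2018). The rule in Lemma C.3 is that of Orseau et al. (2017). In Lemmas C.2 and C.3, $p_1,\dots,p_K$ are arbitrary fixed densities, $\mathcal K$ is their convex hull, and $n\ge1$.

### C.1. LEMMA

With $\psi=\psi_{g,g'}$ and $\Delta=\Delta(g,g')$,

$$\int\psi f\ge\Delta/4-5d^2(f,g),\qquad\int\psi^2f\le2\Delta+2d^2(f,g).$$

*Proof.* We have $\int\psi(g+g')=0$ and $\int\psi(g-g')=\Delta$, so $\int\psi g=\Delta/2$. Also $\int\psi^2g\le\Delta$. Write $f-g=(\sqrt f-\sqrt g)^2+2\sqrt g(\sqrt f-\sqrt g)$ and $d=d(f,g)$. Since $|\psi|\le1$, Cauchy–Schwarz gives

$$\int\psi f\ge\Delta/2-d^2-2d\sqrt\Delta\ge\Delta/4-5d^2.$$

The second inequality follows from (2). ∎

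### C.2. LEMMA

Discard the observations at which all the $p_u$ vanish. Let $\hat g\in\mathcal K$ have log-likelihood within $1$ of the maximum on the remaining ones. Then, for every $g\in\mathcal K$,

$$E\,d^2(f,\hat g)\le C\big[d^2(f,g)+K\log^2(2n)/n\big].$$

Given the values $p_u(X_\ell)$, such a $\hat g$ can be computed in $CnK^4\log(2nK)$ operations.

*Proof.* Put $\psi=\psi_{g,\hat g}$ and let $F_n$ be the empirical law of all $n$ observations. Compare the likelihoods of $(g+\hat g)/2$ and $\hat g$, and use $\log z\ge1-1/z$. Since $\psi=-1$ at the discarded observations, this gives $\int\psi\,dF_n\le1/n$.

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) in the following form. For a class of sets of VC dimension at most $K$, with probability at least $1-1/n$, all its members satisfy

$$|F(S)-F_n(S)|\le C\big(\sqrt{F(S)\beta}+\beta\big),\qquad\beta=K\log(2n)/n.$$

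For $|y|<1$ we have $\{\psi>y\}=\{(1-y)g-(1+y)\hat g>0\}$, a positivity set of the linear span of $p_1,\dots,p_K$. Such sets form a class of VC dimension at most $K$, and so do their complements.

Apply the inequality to $\{\psi>y\}$ and $\{\psi\le-y\}$, and integrate over $0<y<1$. The range $y<1/n$ contributes at most $2/n$. On the remaining range, the right side of the inequality is at most $yF(S)/8+C\beta/y$. Thus, with probability at least $1-2/n$,

$$\int\psi f\le\frac3n+\frac1{16}\int\psi^2f+C\beta\log(2n).$$

Lemma C.1 yields $\Delta(g,\hat g)\le41d^2(f,g)+C\beta\log(2n)$. The risk bound follows from the triangle inequality and $d^2\le2$.

For the computation, restrict every weight to be at least $1/(4nK)$. Mixing a maximizer with a fraction $1/(4n)$ of the uniform weights shows that this lowers the maximum by at most $1/3$. On the restricted simplex the log-likelihood is concave, with oscillation at most $n\log(4nK)$. The ellipsoid method reaches accuracy $1/2$ in $CK^2\log(2nK)$ iterations (Bubeck, 2015, Section 2.2), each of cost $C(nK+K^2)$. ∎

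### C.3. LEMMA

Let $a=\sqrt{\log(2K)/(3hn)}$. Start from the weights $w_{1,u}=1/K$ and define

$$g_\ell=\sum_uw_{\ell,u}p_u,\qquad x_{\ell,u}=\frac{p_u(X_\ell)}{g_\ell(X_\ell)},\qquad w_{\ell+1,u}=w_{\ell,u}\frac{1+ax_{\ell,u}}{1+a}.$$

If $g_\ell(X_\ell)=0$, put $x_{\ell,u}=0$ and leave the weights unchanged. Let $\bar g=n^{-1}\sum_{\ell=1}^ng_\ell$. For every $g=\sum_uc_up_u\in\mathcal K$ with at most $h$ nonzero coefficients,

$$E\,d^2(f,\bar g)\le42\,d^2(f,g)+12\sqrt{3h\log(2K)/n}.$$

*Proof.* Put $r=\sqrt{3h\log(2K)/n}$. We may assume $r\le1$. Since $w_{n+1,u}\le1$,

$$\sum_\ell\frac{ax_{\ell,u}}{1+ax_{\ell,u}}\le\sum_\ell\log(1+ax_{\ell,u})\le na+\log K.$$

Multiply by $(c_u+3a)/(an)$ and add over the $u$ with $c_u>0$. The quantity $(c+3a)x/(1+ax)$ is a weighted mean of $cx$ and $3$, so it is at least $\min(cx,3)$. With $y_\ell=\sum_uc_ux_{\ell,u}$ we obtain

$$\frac1n\sum_\ell\min(y_\ell,3)\le(1+3ah)\Big(1+\frac{\log K}{an}\Big)\le(1+r)^2.$$

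For $y\ge0$ we have $\min(y,3)\ge1+2(y-1)/(y+1)$. Hence $n^{-1}\sum_\ell\psi_{g,g_\ell}(X_\ell)\le3r/2$.

The density $g_\ell$ is independent of $X_\ell$, so Lemma C.1 gives $n^{-1}\sum_\ell E\Delta(g,g_\ell)\le20d^2(f,g)+6r$. Convexity of $d^2$ and the triangle inequality finish the proof. ∎

### C.4. PROOF OF THEOREM 4.1

Compute the list of Theorem 3.3 from the first $\lfloor n/2\rfloor$ observations. Call its atoms $p_1,\dots,p_K$, and note that $\log(2K)\le C\lambda$.

Fix $g\in\mathcal M_h$, and transfer the total weight $\mu$ of its missing atoms to $p_1$. The resulting $g'\in\mathcal K$ has at most $h$ nonzero coefficients, and $d^2(g,g')\le2\mu$. By Theorem 3.3,

$$E\,d^2(f,g')\le2d^2(f,g)+4E\mu\le C\big(d^2(f,g)+h\lambda^3/n\big).$$

Condition on the list and fit on the other $\lceil n/2\rceil$ observations. Lemma C.2 gives (3) with the second term of the minimum, after enlarging $A$. Lemma C.3 gives it with the first term; here we may assume $h\lambda^3\le n$, since otherwise that bound is trivial.

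Use the rule with the smaller term. This choice depends only on $h$, $n$ and $q$. Evaluating the atoms takes $CnqK$ operations, so either rule has the stated cost. Finally, take the infimum over $g$. ∎

### C.5. PROOFS OF COROLLARIES 4.2 AND 4.3

For Corollary 4.2, apply Theorem 4.1 to the first $\lfloor n/2\rfloor$ observations, once for each power of two not exceeding $n/2$. Apply Lemma C.2 to the resulting estimates, using the other observations. This multiplies the best risk by a constant and adds $C\lambda^3/n$, which is absorbed in (3). Any $h\le n/4$ can be rounded up to one of these powers of two at the cost of a constant factor. For $h>n/4$ the bound is trivial.

For Corollary 4.3, run the main algorithm with $h$ replaced by the largest $h'\le n$ for which stage $0$ can be executed. If there is none, the bound is trivial. Otherwise $h'\ge n/(C\lambda^3)$.

Consider any $(1/h')$-visible atom of $g$. The argument in B.2 places its level in $J$, and Lemma B.1 lists it at stage $0$, where (B.2) holds automatically. The probability of failure is at most $2e^{-5\lambda}$. By Lemma 3.2, the expected missing weight is at most $2000\,d^2(f,g)+4h/h'+2e^{-5\lambda}$. Conclude as in C.4, using Lemma C.3 with the original $h$. ∎

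## D. RECOVERY OF THE COEFFICIENTS

The next lemma adapts to splines the complex-analytic argument used for erasures by Moitra and Saks (2013), De, O'Donnell and Servedio (2017) and Polyanskiy et al. (2017).

### D.1. LEMMA

There is an absolute $\alpha\in(0,1)$ such that, for every real family $(a_u)_{u\in\mathbb Z^q}$ with at most $K$ nonzero entries and every $j$,

$$\sum_u|a_u|\le K^{1/\alpha}\,\Big\|\sum_ua_u\Lambda_{j,u}\Big\|_1.$$

*Proof.* We may assume that $a\ne0$, that $j=0$ and, after a translation, that $|a_0|\ge\|a\|_1/K$. Put $\varphi=\sum_ua_u\Lambda_{0,u}$ and $w_b=\int_{-2}^2\theta(x-b)\,dx$. Then $w_b\le23/24$ for $b\ne0$, and $w_b=0$ for $|b|\ge4$.

The translates $\theta(\cdot-b)$ that do not vanish on $(2,5)$ are those with $1\le b\le6$. They are linearly independent there, being the B-spline basis of the cubic splines with knots $3$ and $4$. The symmetric statement holds on $(-5,-2)$. Hence there is a bounded function $\chi$, vanishing outside $2<|x|<5$, with $\int\chi(x)\theta(x-b)\,dx=w_b$ for every $b\ne0$.

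For complex $z$ let $\gamma_z=1_{(-2,2)}+(z-1)\chi$. Its integral against $\theta(\cdot-b)$ is $1$ for $b=0$ and $zw_b$ otherwise. Thus

$$G(z):=\int\varphi(x)\prod_{i=1}^q\gamma_z(x_i)\,dx=\sum_ua_u\prod_{i:\,u_i\ne0}(zw_{u_i})$$

is a polynomial with $G(0)=a_0$. The second expression gives $|G|\le\|a\|_1$ for $|z|\le24/23$. The first gives $|G|\le\|\varphi\|_1$ for $|z-1|\le1/\|\chi\|_\infty$, since $|\gamma_z|\le1$ there.

Map the disc $|z|<24/23$ conformally onto the unit disc, sending $1$ to $0$. The point $z=0$ goes to a point of modulus $23/24$. The bound $\|\varphi\|_1$ holds on a disc about the origin of some absolute radius $r_0<23/24$. Hadamard's three circles theorem gives

$$\|a\|_1/K\le|G(0)|\le\|a\|_1^{1-\alpha}\|\varphi\|_1^\alpha,\qquad\alpha=\frac{\log(23/24)}{\log r_0}.$$

Rearranging proves the lemma. ∎

### D.2. PROOF OF THEOREM 4.4

Run the algorithm with $J=\{j\}$ and fit by Lemma C.2. Let $\hat c$ be the coefficients of the resulting estimate $\hat f$. The proof in C.4, with $g=f$, gives $E\,d^2(f,\hat f)\le(2h\lambda)^A/n$.

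The family $\hat c-c$ has at most $(2h\lambda)^A+h$ nonzero entries. Lemma D.1, the bound $\|f-\hat f\|_1\le2d(f,\hat f)$ and Jensen's inequality give the first assertion, with a larger $A$.

If $\|\hat c-c\|_1\le\tau$, thresholding at $\tau$ retains exactly the nonzero coefficients of $f$. Markov's inequality gives the stated probability. ∎
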